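\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Non-cooperative Capacity Offload Beyond Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service providers that offload traffic to an unlicensed band play a game in which each splits its power between a private band and the shared band. For $K$ players, Zhang, Zhang and Ling proved that best-response dynamics reach a unique Nash equilibrium (NE) when interference is too weak to saturate any best response. We show that alternating moves tolerate far more interference. Suppose that the normalized interference matrix $W$ and some positive semidefinite matrix $M$ satisfy $\eta=\lceil\log_2K\rceil\|W-M\|<1$ and $(\tr M+8)\|(W-W^T)/2\|<\pi(1-\eta)^2$. Then the NE is unique, and alternating best responses converge to it geometrically for all power budgets, fixed round-robin orders and initial strategies. The constant $\pi$ cannot be increased. In homogeneous networks with independent Rayleigh-fading cross links, the standard spectral condition allows an aggregate interference load of about $1$. We prove convergence with high probability up to load $1.49K^{1/4}$. This order is optimal among guarantees valid for all budgets. If the load is at least $8K^{1/4}$ and is $o(K)$, there are budgets, independent of the fading, for which with high probability the NE is unique but alternating best responses fail to converge from almost every start.
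\end{abstract}

\section{\textsc{Introduction}}

Unlicensed spectrum lets a wireless service provider (WSP) move part of its traffic off its licensed band. Other WSPs can do the same, so the value of the shared band to each depends on how much power the others put into it. Without a coordinator, a WSP measures the interference it receives and adjusts its own power split. The question is how much interference this process can withstand and still settle.

Zhang, Zhang and Ling \cite{zzl} modeled the situation as a capacity offload game (COG). They studied the simultaneous-move and alternating-move best-response dynamics, SMBRD and AMBRD, and gave a full analysis for two players. For $K$ players, they proved that both dynamics converge to a unique Nash equilibrium (NE) under a weak-interference condition that keeps every best response linear. They left open the case of saturation, in which players may withdraw from the shared band.

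The closest related work concerns linear complementarity problems, iterative water-filling and network games. In terms of the normalized interference matrix $W$, it gives three sufficient conditions for AMBRD to converge to a unique NE. The first, which already improves on \cite{zzl}, is the spectral condition $\rho(W)<1$ \cite{ahn,luopang,scutari,bayer}. The second is exact reciprocity: after a diagonal rescaling, $I+W$ is symmetric positive definite \cite{luotseng,bkd,bayer}. The third is a Euclidean contraction condition for matrix splittings \cite[Sec.~5.3]{cps}. Hong and Luo \cite{hongluo} list convergence of water-filling methods without weak interference as an open problem. Sun and Ye \cite{sunye} showed that Gauss--Seidel iteration is slow on matrices with equal off-diagonal entries. Our non-convergence results come from destabilizing the slow mode of such matrices.

Our findings are as follows. Theorem~\ref{thm:cert} gives a convergence criterion for AMBRD that allows saturation and contains all three conditions above. Its proof applies the multiplier method of absolute stability theory \cite{zf,wb}, which was brought to optimization algorithms in \cite{lrp}. Our main result, Theorem~\ref{thm:main}, turns this criterion into an explicit inequality for matrices $W$ near a positive semidefinite matrix. Roughly, the interference may be arbitrarily strong as long as its strength times its non-reciprocity is below $\pi$. Theorem~\ref{thm:sharp} shows that $\pi$ is the best constant.

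We then consider homogeneous networks with independent Rayleigh-fading cross links. With high probability, all three earlier conditions fail once the aggregate load reaches $5$. We prove that AMBRD converges with high probability up to load $1.49K^{1/4}$, for all budgets and round-robin orders (Theorem~\ref{thm:fading}). For loads that are at least $8K^{1/4}$ and are $o(K)$, it fails with high probability for suitable deterministic budgets (Theorem~\ref{thm:fail}).

These improvements concern round-robin updates and games with a unique NE. They do not replace the known results on asynchronous schedules, or on reciprocal games with several NEs \cite{scutari,bayer}. For SMBRD, the condition $\rho(W)<1$ is already necessary if convergence is required for all budgets.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:ne} collects facts about its equilibria. Section~\ref{sec:dyn} analyzes the dynamics for a given network. Section~\ref{sec:fading} treats fading networks, and Section~\ref{sec:end} concludes.

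\section{\textsc{Model and Game-theoretic Setting}}
\label{sec:model}

\subsection{System model}

We use the model of \cite{zzl}, with $K\ge2$ players. The shared band takes a fraction $\alpha>0$ of the spectrum, and the private band of WSP $k$ takes a fraction $\beta_k>0$. WSP $k$ has power budget $P_k>0$ and puts power $z_k\in[0,P_k]$ into the shared band. Thus $z_k=(1-x_k)P_k$ in the notation of \cite{zzl}. The normalized gain from transmitter $j$ to receiver $k$ is $c_{j,k}\ge0$, with $c_{k,k}>0$. With noise density $n_0>0$, the utility of WSP $k$ is its rate
\[
u_k(z)=\alpha\log_2\Big(1+\frac{c_{k,k}z_k}{n_0\alpha+\sum_{j\ne k}c_{j,k}z_j}\Big)
+\beta_k\log_2\Big(1+\frac{c_{k,k}(P_k-z_k)}{n_0\beta_k}\Big).
\]
An NE is a profile at which no player can raise its rate by changing only its own power.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the spectral radius, $\circ$ for the entrywise product and $v^\dagger$ for the conjugate transpose. For a real matrix $Y$, let $Y_s=(Y+Y^T)/2$ and $Y_a=(Y-Y^T)/2$, and let $Y[S]$ be the principal submatrix indexed by $S$. The all-ones vector is $\one$. We put $J=\one\one^T$ and define $\Sigma$ by $\Sigma_{kj}=\operatorname{sgn}(k-j)$. Positive semidefinite matrices are understood to be real and symmetric.

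\section{\textsc{Analysis of Nash Equilibria}}
\label{sec:ne}

\subsection{Best-response Functions}

Define
\[
b_k=\frac{\alpha P_k}{\alpha+\beta_k},\qquad
\theta_k=\frac{\beta_k}{(\alpha+\beta_k)c_{k,k}},\qquad
W_{kj}=\theta_kc_{j,k}\ \ (j\ne k),\qquad W_{kk}=0.
\]
Maximizing $u_k$, which is strictly concave in $z_k$, gives the best response $[b_k-(Wz)_k]_+$, where $[x]_+=\max\{x,0\}$. Hence the NEs are the solutions of
\begin{equation}\label{eq:ne}
z=[b-Wz]_+ ,
\end{equation}
and at least one exists \cite[Thm.~1]{zzl}. Every nonnegative $W$ with zero diagonal arises from some COG. For fixed $W$, varying the budgets produces every positive vector $b$.

The hypothesis of the $K$-player theorems in \cite{zzl} is
\begin{equation}\label{eq:weak}
\sum_{j\ne k}P_jc_{j,k}<\frac{\alpha}{\beta_k}P_kc_{k,k}\quad\text{for all }k.
\end{equation}
It says that $\sum_jW_{kj}P_j<b_k$. Since $b_k<P_k$, it implies $\rho(W)<1$.

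\subsection{Uniqueness and Sensitivity}

Put $A=I+W$. We need the following standard consequence of strong monotonicity.

\begin{lem}\label{lem:mono}
Suppose $A_s\succeq\frac12I$. If $z$ and $z'$ solve \eqref{eq:ne} for real vectors $b$ and $b'$, then $\|z-z'\|\le2\|b-b'\|$. In particular, the NE is unique.
\end{lem}
\begin{IEEEproof}
Equation \eqref{eq:ne} says that $z$ and $r=Az-b$ are nonnegative and orthogonal. The same holds for $z'$ and $r'=Az'-b'$. Hence $(z-z')^T(r-r')\le0$, which gives $\frac12\|z-z'\|^2\le(z-z')^T(b-b')$.
\end{IEEEproof}

\section{\textsc{Best-response Dynamics under Strong Interference}}
\label{sec:dyn}

\subsection{Best-response dynamics}

Number the players in their updating order. Let $L$ and $U$ be the strictly lower and strictly upper triangular parts of $W$. With $t$ counting full rounds, the dynamics are
\begin{align*}
\text{SMBRD:}\quad z(t)&=[b-Wz(t-1)]_+,\\
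\text{AMBRD:}\quad z(t)&=[b-Lz(t)-Uz(t-1)]_+ .
\end{align*}
By continuity, the limit of any convergent trajectory is an NE.

We first record why SMBRD cannot go beyond the spectral condition. The order argument is standard for games of strategic substitutes; see \cite{roy}.

\begin{lem}\label{lem:sm}
SMBRD converges for all budgets and all initial strategies if and only if $\rho(W)<1$.
\end{lem}
\begin{IEEEproof}
For an NE $z^\star$, we have $|z(t)-z^\star|\le W|z(t-1)-z^\star|$ entrywise. This proves sufficiency.

If $\rho(W)\ge1$, take $b=A\one$ and a nonnegative Perron eigenvector $v$, scaled so that $\one\pm v$ are feasible. The best-response map sends every $z\ge\one+v$ to a point at most $\one-v$, and every $z\le\one-v$ to a point at least $\one+v$. So the trajectory from $\one+v$ does not converge.
\end{IEEEproof}

\subsection{Convergence Analysis for $K$-player COGs with Saturation}

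\begin{defn}[Certificate]
A certificate for $W$ is a pair of real diagonal matrices $D\succ0$ and $Q\succeq0$ such that
\begin{equation}\label{eq:cert}
\re\, v^\dagger\big(D+(1-\bar\zeta)Q\big)(I+L+\zeta U)v>0
\end{equation}
for all complex $\zeta$ with $|\zeta|=1$ and all nonzero $v\in\mathbb C^K$.
\end{defn}

\begin{thm}[Convergence with saturation]\label{thm:cert}
If $W$ has a certificate, then for all budgets the COG has a unique NE, and AMBRD converges to it geometrically from every initial profile.
\end{thm}
\begin{IEEEproof}
Fix any NE $z^\star$, and put
\[
d(t)=z(t)-z^\star,\qquad r^\star=Az^\star-b,\qquad r(t)=(I+L)z(t)+Uz(t-1)-b.
\]
Best responses are projections onto $[0,\infty)$. Thus, for all $y\ge0$,
\begin{equation}\label{eq:vi}
r_k(t)\,(y-z_k(t))\ge0,\qquad r_k^\star\,(y-z_k^\star)\ge0.
\end{equation}
In particular, $\psi_k(t)=r_k^\star d_k(t)$ is nonnegative. Define the quadratic form
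\[
\Phi(x,y)=\big(Dx+Q(x-y)\big)^T\big((I+L)x+Uy\big).
\]
Note that $(I+L)d(t)+Ud(t-1)=r(t)-r^\star$. Taking $y=z_k^\star$ and $y=z_k(t-1)$ in the first inequality of \eqref{eq:vi}, we obtain
\begin{equation}\label{eq:step}
\Phi(d(t),d(t-1))\le-\sum_kD_{kk}\psi_k(t)+\sum_kQ_{kk}\big(\psi_k(t-1)-\psi_k(t)\big).
\end{equation}

By compactness, the left side of \eqref{eq:cert} is at least $\delta\|v\|^2$ for some $\delta>0$. Let $x(t)$, $t\in\mathbb Z$, be a finitely supported real sequence. Parseval's identity, applied to $v=\sum_tx(t)\zeta^t$, gives
\[
\sum_t\Phi(x(t),x(t-1))\ge\delta\sum_t\|x(t)\|^2.
\]
Take $x(t)=d(t)$ for $s\le t\le T$, and $x(t)=0$ otherwise. Summing \eqref{eq:step} yields
\[
\delta\sum_{t=s}^T\|d(t)\|^2+\sum_{t=s+1}^T\sum_kD_{kk}\psi_k(t)
\le\Phi(d(s),0)+\Phi(0,d(T))+\sum_kQ_{kk}\psi_k(s).
\]
The strategy sets are bounded, so the right side is bounded in $T$. Hence $d(t)\to0$. Every NE is a constant trajectory, so $z^\star$ is the only NE.

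Now put $V(t)=\|d(t)\|^2+\sum_k\psi_k(t)$ and let $T\to\infty$. We get $\sum_{t\ge s}V(t)\le\Gamma V(s)$ for all $s$, with $\Gamma>1$ depending only on $W,D,Q$. These tail sums therefore shrink by a factor $1-1/\Gamma$ in each round, and $\|d(t)\|^2\le\Gamma(1-1/\Gamma)^tV(0)$.
\end{IEEEproof}

Certificates survive rescaling. If $\Lambda$ is positive diagonal and $(D,Q)$ certifies $\Lambda W\Lambda^{-1}$, then replacing $v$ by $\Lambda v$ shows that $(\Lambda^2D,\Lambda^2Q)$ certifies $W$.

Two of the earlier conditions give certificates with $Q=0$.
\begin{enumerate}
\item If $\rho(W)<1$, then $I-W$ is a nonsingular M-matrix, so some positive diagonal $D$ satisfies $(D(I-W))_s\succ0$ \cite[Sec.~2.5]{hj}. The left side of \eqref{eq:cert} is then at least $|v|^TD(I-W)|v|>0$. This covers \eqref{eq:weak}.
\item The contraction condition of \cite{cps} asks that $B=(I+L)_s\succ0$ and $\|B^{-1/2}UB^{-1/2}\|<1$. It gives \eqref{eq:cert} with $D=I$.
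\end{enumerate}
We next use $Q$ to handle strong interference.

\subsection{Convergence Analysis for Nearly Reciprocal COGs}

Put $E=I+L-U=I+\Sigma\circ W$.

\begin{lem}\label{lem:prod}
Suppose $A_s\succ0$ and $E_s\succ0$. Let $\kappa\ge1$ and $\nu\ge0$ satisfy $\nu\kappa<1$. Suppose that for all $v\in\mathbb C^K$, with $p=v^\dagger A_sv$ and $q=v^\dagger E_sv$,
\[
|v^\dagger A_av|\le\nu\sqrt{pq},\qquad |v^\dagger E_av|\le\kappa\sqrt{pq}.
\]
Then $D=\kappa^{-2}I$ and $Q=\frac12(1-\kappa^{-2})I$ form a certificate.
\end{lem}
\begin{IEEEproof}
Write $\tau=\kappa^{-2}$, $\zeta=e^{-2i\phi}$, $c=\cos\phi$ and $s=\sin\phi$. Then
\[
I+L+\zeta U=e^{-i\phi}(cA+isE),\qquad D+(1-\bar\zeta)Q=e^{i\phi}(\tau c-is)I.
\]
Their product is $\tau c^2A+s^2E+isc(\tau E-A)$. Since $\tau\kappa+\nu=(1+\nu\kappa)\sqrt\tau$, the left side of \eqref{eq:cert} is at least
\[
\tau c^2p+s^2q-(1+\nu\kappa)|sc|\sqrt{\tau pq}\ \ge\ \tfrac12(1-\nu\kappa)(\tau c^2p+s^2q)>0.
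\]
\end{IEEEproof}

If $A$ is symmetric positive definite, then $E_s=I$ and we may take $\nu=0$. So Theorem~\ref{thm:cert} also contains the reciprocal case. The main theorem says how much non-reciprocity is allowed.

\begin{thm}[Convergence under strong interference]\label{thm:main}
Suppose that some positive semidefinite matrix $M$ satisfies
\begin{equation}\label{eq:main}
\eta:=\lceil\log_2K\rceil\,\|W-M\|<1
\qquad\text{and}\qquad
(\tr M+8)\,\|W_a\|<\pi(1-\eta)^2.
\end{equation}
Then for all budgets the COG has a unique NE, and AMBRD converges to it geometrically for every fixed updating order and every initial profile. The same holds if \eqref{eq:main} is satisfied by $\Lambda W\Lambda^{-1}$ in place of $W$, for some positive diagonal $\Lambda$.
\end{thm}
\begin{IEEEproof}
The hypothesis is invariant under renumbering the players, and certificates survive rescaling. So it suffices to verify the assumptions of Lemma~\ref{lem:prod} under \eqref{eq:main}. Put $N=W-M$ and $\ell=\tr M$.

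We use the familiar triangular truncation bound (compare \cite{oswald})
\begin{equation}\label{eq:tri}
\|\Sigma\circ N\|\le\lceil\log_2K\rceil\,\|N\|.
\end{equation}
To prove it, halve the index set repeatedly. This writes $\Sigma\circ N$ as a sum of $\lceil\log_2K\rceil$ matrices. Each consists of signed submatrices of $N$ occupying disjoint rows and disjoint columns, so each has norm at most $\|N\|$.

Fix a unit vector $v$ and put $\mu=v^\dagger Mv\in[0,\ell]$. We have $A=I+M+N$ and $E=I+\Sigma\circ M+\Sigma\circ N$, where $\Sigma\circ M$ is skew-symmetric. Therefore
\begin{equation}\label{eq:pq}
p\ge(1-\eta)(1+\mu),\qquad q\ge1-\eta.
\end{equation}

To bound $\Sigma\circ M$, we interpret it as an area. For $y\in\mathbb C^K$, consider the closed plane polygon with vertices $0,y_1,y_1+y_2,\dots,\one^Ty$. Its length is $\sum_k|y_k|+|\one^Ty|$. Its signed area is $\frac12\sum_{j<k}\im(\bar y_jy_k)$, which has absolute value $\frac14|y^\dagger\Sigma y|$. The isoperimetric inequality $4\pi|\text{area}|\le\text{length}^2$ holds for the signed area of every closed polygon, simple or not \cite{hurwitz}. Hence
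\[
|y^\dagger\Sigma y|\le\frac1\pi\Big(\sum_k|y_k|+|\one^Ty|\Big)^2.
\]
Write $M=\sum_rw_rw_r^T$ with real vectors $w_r$, so that $\sum_r\|w_r\|^2=\ell$ and $\sum_r|w_r^Tv|^2=\mu$. Applying the last inequality to each $y=w_r\circ v$, and using Cauchy--Schwarz and $\mu\le\ell$, we obtain
\begin{align*}
\pi\,|v^\dagger(\Sigma\circ M)v|
&\le\sum_r\big(\|w_r\|+|w_r^Tv|\big)^2\le\big(\sqrt\ell+\sqrt\mu\big)^2\\
&\le\ell+3\sqrt{\ell\mu}\le\sqrt{\ell^2+9\ell}\,\sqrt{1+\mu}\le\big(\ell+\tfrac92\big)\sqrt{1+\mu}.
\end{align*}
Since $\|\Sigma\circ N\|<1$ and $\frac92+\pi<8$, it follows that $|v^\dagger E_av|\le\frac{\ell+8}{\pi}\sqrt{1+\mu}$. Also $A_a=W_a$. By \eqref{eq:pq}, we may take
\[
\kappa=\frac{\ell+8}{\pi(1-\eta)}\ge1,\qquad \nu=\frac{\|W_a\|}{1-\eta}
\]
in Lemma~\ref{lem:prod}. Condition \eqref{eq:main} says that $\nu\kappa<1$.
\end{IEEEproof}

The argument extends to sequential iterative water-filling over several carriers. There each carrier has its own matrix $W$, and a best response is the Euclidean projection of the vector of values $b_k-(Wz)_k$, one per carrier, onto a compact convex set \cite{luopang,scutari}. The inequalities \eqref{eq:vi} then hold for $y$ in that set, with inner products over the carriers. So the proof of Theorem~\ref{thm:cert} applies whenever one pair $(D,Q)$ certifies every carrier. Our pair depends only on $\kappa$. It therefore suffices that \eqref{eq:main} hold with $\eta$, $\tr M$ and $\|W_a\|$ replaced by their maxima over the carriers.

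\subsection{Optimality of the Constant}

Near an NE at which every player uses the shared band, AMBRD is the linear iteration $d(t)=Gd(t-1)$, where
\[
G=G(W)=-(I+L)^{-1}U.
\]
The next lemma detects instability of $G$ from a single Fourier coefficient.

\begin{lem}\label{lem:unst}
Consider a sequence of $n$-player matrices $W=\theta J+N$ with $n\to\infty$. Put $\ell=\theta n$ and $f_k=n^{-1/2}e^{2\pi ik/n}$. Suppose that
\[
\ell/\log n\to\infty,\qquad\|N\|=O(1/\ell),\qquad \ell\,\im(f^\dagger Nf)\to\xi>\pi.
\]
Then $\rho(G)>1$ for all large $n$.
\end{lem}
\begin{IEEEproof}
For vectors and matrices, $o(1)$ refers to the norm. Put $\Pi=I-J/n$ and $R=(I+\theta J)^{-1/2}$. Then $R=\Pi+o(1)$ and $RAR=I+o(1)$. By \eqref{eq:tri}, $E=I+\theta\Sigma+o(1)$. Since $\|\Sigma\|\le n$,
\begin{equation}\label{eq:pert}
\ell^{-1}(RAR)^{-1}RER=n^{-1}\Pi\Sigma\Pi+o(1).
\end{equation}

We have $(\Sigma y)_{k+1}-(\Sigma y)_k=y_k+y_{k+1}$. It follows that, for $1\le r<n$, the vector $(e^{2\pi irk/n})_k$ is an eigenvector of the normal matrix $n^{-1}\Pi\Sigma\Pi$ with eigenvalue $-in^{-1}\cot(\pi r/n)$. The remaining eigenvalue is $0$. The eigenvalue belonging to $f$ is thus simple and tends to $-i/\pi$, and its distance from the rest of the spectrum tends to $1/(2\pi)$.

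The perturbation in \eqref{eq:pert} therefore changes the corresponding rank-one Riesz projection by $o(1)$. So the left side of \eqref{eq:pert} has an eigenvector $y=f+o(1)$. The vector $v=Ry=f+o(1)$ satisfies $Ev=\mu Av$ for some $\mu\in\mathbb C$. Using $v^\dagger Av=y^\dagger RARy$ for the first identity below, we have
\begin{align*}
\re\, v^\dagger Av&=1+o(1),&\im\, v^\dagger Av&=\im\, v^\dagger Nv=(\xi+o(1))/\ell,\\
\re\, v^\dagger Ev&=1+o(1),&\im\, v^\dagger Ev&=-\ell\,(1/\pi+o(1)).
\end{align*}
Consequently
\[
|v^\dagger Av|^2\re\mu=\re\big(v^\dagger Ev\ \overline{v^\dagger Av}\big)=1-\xi/\pi+o(1)<0.
\]
The relation $Ev=\mu Av$ reads $(1-\mu)(I+L)v=(1+\mu)Uv$. Since $I+L$ is invertible, $\mu\ne-1$ and $Gv=\frac{\mu-1}{\mu+1}v$. This eigenvalue has modulus greater than one because $\re\mu<0$.
\end{IEEEproof}

\begin{thm}[Optimality of $\pi$]\label{thm:sharp}
Let $\xi>\pi$. For all large $K$, there are a COG with equal budgets and a unique NE, and a positive semidefinite $M$, such that
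\[
\eta=o(1),\qquad(\tr M+8)\|W_a\|\le\xi+o(1),
\]
and AMBRD has a non-convergent trajectory. Thus Theorem~\ref{thm:main} is false with any larger constant in place of $\pi$.
\end{thm}
\begin{IEEEproof}
Take $\ell=K^{1/4}$, $\theta=\ell/K$ and $M=\theta J$. Let $Z_{kj}=\frac2K\sin\frac{2\pi(j-k)}K$. This skew-symmetric circulant satisfies $\|Z\|=1$, $Z\one=0$ and $Zf=if$. For $0\le s\le\xi$, put
\[
W(s)=\theta(J-I)+(s/\ell)Z.
\]
For large $K$, this matrix is nonnegative with zero diagonal. It satisfies the two asymptotic bounds uniformly in $s$. Take equal private bandwidths and $b=A\one$, which is a constant vector. The budgets are then equal, and $\one$ is the unique NE by Lemma~\ref{lem:mono}.

At $s=0$, the matrix $A$ is symmetric positive definite, so $\rho(G)<1$ by the classical Gauss--Seidel convergence theorem. At $s=\xi$, Lemma~\ref{lem:unst} gives $\rho(G)>1$. By continuity, for some $s$ we have $Gv=\lambda v$ with $|\lambda|=1$ and $v\ne0$. Scale $v$ to be small with $\re v\ne0$. Then $z(t)=\one+\re(\lambda^tv)$ is positive and feasible, so it is an AMBRD trajectory. It returns arbitrarily close to $z(0)\ne\one$ infinitely often, so it does not converge to the only NE.
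\end{IEEEproof}

\section{\textsc{Results for Fading Networks}}
\label{sec:fading}

Let $c_{j,k}=g_{kj}H_{kj}$ for $j\ne k$. The $H_{kj}$ are independent exponential variables of mean one, which corresponds to Rayleigh fading. The path-loss matrix $(g_{kj})$ is positive semidefinite with entries in $[0,1]$. Define the \emph{load} by
\[
\ell=K\max_k\theta_k.
\]
The network is \emph{homogeneous} if $g_{kj}=1$ for all $k,j$ and all $\theta_k$ equal one deterministic value $\theta$. In that case, every row sum of $W$ has mean $\ell(1-1/K)$.

We write w.h.p.\ for ``with probability tending to one as $K\to\infty$'', and use $O_P$ and $o_P$ for orders in probability. Put $H_{kk}=0$ and $X=H-J+I$.

We use the Bai--Yin theorem \cite[Ch.~5]{bs}. It states that a $K\times K$ Hermitian matrix with zero diagonal, whose upper entries are i.i.d.\ from a fixed centered law of variance $\sigma^2$ and finite fourth moment, has norm $(2\sigma+o_P(1))\sqrt K$. Applied to $X_s$ and $iX_a$, it gives
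\begin{equation}\label{eq:by}
\|X_s\|=(1+o_P(1))\sqrt{2K},\qquad\|X_a\|=(1+o_P(1))\sqrt{2K}.
\end{equation}

\subsection{Convergence up to Load of Order $K^{1/4}$}

\begin{thm}\label{thm:fading}
Fix $0<c<(\pi^2/2)^{1/4}=1.4904\ldots$. W.h.p.\ the following holds simultaneously for all path-loss matrices as above, all bandwidths and direct gains with $\ell\le cK^{1/4}$, all budgets and all fixed updating orders: the COG has a unique NE, and AMBRD converges to it geometrically from every initial profile.
\end{thm}
\begin{IEEEproof}
Take $\Lambda=\operatorname{diag}(\theta_k^{-1/2})$ and $M_{kj}=\sqrt{\theta_k\theta_j}\,g_{kj}$. Then $M\succeq0$, $\max_kM_{kk}\le\ell/K$, and
\[
W':=\Lambda W\Lambda^{-1}=M+M\circ(X-I),\qquad W'_a=M\circ X_a.
\]
Schur's inequality states that $\|M\circ Y\|\le(\max_kM_{kk})\|Y\|$ when $M\succeq0$ \cite[Sec.~5.5]{hj}. With \eqref{eq:by}, it gives $\eta=O_P(K^{-1/4}\log K)$ for $W'$, and
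\[
(\tr M+8)\|W'_a\|\le(\ell+8)\frac{\ell}{K}\|X_a\|\le\sqrt2\,c^2+o_P(1).
\]
Both bounds are uniform in the parameters. Since $\sqrt2\,c^2<\pi$, Theorem~\ref{thm:main} applies w.h.p.
\end{IEEEproof}

Let us compare this with the earlier conditions in a homogeneous network. A fourth-moment estimate and a union bound show that all row sums of $W$ are $\ell(1+o_P(1))$, uniformly. So $\rho(W)=\ell(1+o_P(1))$, and by Lemma~\ref{lem:sm} the threshold for SMBRD to converge for all budgets is $\ell=1$. Exact reciprocity after rescaling has probability zero for $K\ge3$, since it requires $H_{12}H_{23}H_{31}=H_{21}H_{32}H_{13}$.

Finally, take $\omega=3\pi/2$, $\zeta=e^{-i\omega}$ and $v_k=e^{i\omega k/K}$. The same moment estimate gives, uniformly in $k$,
\[
\re\,\bar v_k\big((I+L+\zeta U)v\big)_k=1+\ell\Big(\int_0^1\cos(\omega s)\,ds+o_P(1)\Big)=1-\ell\Big(\frac2{3\pi}+o_P(1)\Big).
\]
For $\ell\ge5$, all these numbers are negative w.h.p. Then no certificate with $Q=0$ exists, so the contraction condition fails under every diagonal rescaling. Theorem~\ref{thm:fading} thus enlarges the admissible load by a factor of order $K^{1/4}$.

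\subsection{Non-convergence beyond Load of Order $K^{1/4}$}

Instability alone does not exclude convergence, because saturation could send a trajectory exactly into the stable subspace of an NE. We first show that this almost never happens. The \emph{support} of an NE is the set of players that use the shared band.

\begin{lem}\label{lem:gen}
Fix a positive vector $b$. For Lebesgue-almost every pair $(W,z(0))$, AMBRD does not converge to any NE whose support $S$ satisfies $|S|\ge3$ and $\rho(G(W[S]))>1$.
\end{lem}
\begin{IEEEproof}
For almost every pair, the off-diagonal entries of $W$ and the entries of $z(0)$ are algebraically independent over the countable field $\mathbb Q(b)$. Fix such a pair, regard these entries as variables, and let $\mathbb F$ be the field they generate over $\mathbb Q(b)$. By induction on the updates, each $z_k(t)$ is a polynomial in the variables.

Suppose $z(t)$ tends to an NE $z^\star$ as in the statement. We have $z^\star_S=(I+W[S])^{-1}b_S$, since the determinant is a nonzero polynomial. For $k\notin S$, the number $b_k-(Wz^\star)_k$ is given by a rational function that equals $b_k\ne0$ at $W=0$. It is therefore nonzero, and hence negative. So from some round $T$ on, exactly the players in $S$ use the shared band. From now on, let $L$, $U$ and $G$ refer to $W[S]$. Then $d(t)=z_S(t)-z_S^\star$ obeys $d(t+1)=Gd(t)$ for $t\ge T$.

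We claim that $\chi(\zeta)=\det(I-\zeta G)=\det(I+L+\zeta U)$ is irreducible over $\mathbb F$. Consider a factorization into two polynomials in the variables and $\zeta$. Every off-diagonal entry of $W[S]$ occurs in $\chi$, and $\chi$ has total degree one in the entries of any one row. So all variables of a row occur in the same factor and not in the other. The same is true of columns. As $|S|\ge3$, any two rows have off-diagonal entries in a common column. Hence one factor contains all the variables, and the other depends only on $\zeta$. Setting $W=0$ gives $\chi=1$, so that factor is constant. Gauss's lemma proves the claim.

The series $\sum_{t\ge0}d(T+t)\zeta^t$ converges for $|\zeta|<1$. Its product with $\chi(\zeta)$ is $\operatorname{adj}(I-\zeta G)\,d(T)$, whose entries lie in $\mathbb F[\zeta]$. Since $\rho(G)>1$, the polynomial $\chi$ has a root in the open unit disk. Each of those entries vanishes at this root, and so is divisible by $\chi$. Thus the series is a polynomial, which means that $z(t)=z^\star$ for large $t$.

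It follows that $z_S^\star$ is a vector of polynomials, and that $(I+W[S])z_S^\star=b_S$ is a polynomial identity. Choose distinct $k,j\in S$ and substitute $W_{kj}=s$, $W_{jk}=1/s$, and zero for all other variables. Rows $k$ and $j$ then give $b_k=sb_j$ for every $s\ne0$, a contradiction.
\end{IEEEproof}

We now choose the budgets so that one group of players is at the margin of using the shared band. Those who use it are essentially the ones whose links from a strong group happen to be weak. This selection produces the non-reciprocity required by Lemma~\ref{lem:unst}.

\begin{thm}\label{thm:fail}
Consider homogeneous networks with $\ell\ge8K^{1/4}$ and $\ell=o(K)$. There are deterministic positive budgets such that, w.h.p., the COG has a unique NE and AMBRD in the order $1,\dots,K$ fails to converge from Lebesgue-almost every initial profile.
\end{thm}
\begin{IEEEproof}
Put $m=\lfloor4\theta^{-4/3}\rfloor$ and $\epsilon=\theta\sqrt m$. Then
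\[
m\to\infty,\qquad4m\le K,\qquad\theta^2m^{3/2}\to8,\qquad\epsilon=\Theta(m^{-1/4}).
\]
In Steps 1--3, we keep only the first $4m$ players and restrict all vectors and matrices to them. Here $W=\theta(J-I+X)$. By \eqref{eq:by}, w.h.p.\ $\|X\|\le6\sqrt m$ and $A_s\succeq\frac12I$. This subgame then has a unique NE $z^\star$, whose support we call $S$.

\emph{Step 1: The budgets.} Divide the players into consecutive groups $\cK_1,\cK_2,\cK_3$ of sizes $m,2m,m$. Write $\one_{\cK_i}$ for their indicator vectors, and put
\[
a=\one_{\cK_1}+\sqrt\epsilon\,\one_{\cK_3},\qquad
\gamma=m^{-1/2}X\one_{\cK_1},\qquad
y^0=a-\epsilon\gamma,\qquad z^0=[y^0]_+.
\]
The $\gamma_k$ are independent and centered, with variance at most one. For $k\in\cK_2$, they have a common law, which tends to the standard normal law. Choose the budgets so that
\[
b=a+\theta\,\mathbb E[\one^Tz^0]\,\one.
\]
This vector is positive and deterministic.

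\emph{Step 2: The support of the NE.} The vector $z^0$ solves \eqref{eq:ne} with $b^0=y^0+Wz^0$ in place of $b$. We have
\[
b^0-b=\theta\big(\one^Tz^0-\mathbb E[\one^Tz^0]\big)\one-\theta z^0+\theta X(z^0-\one_{\cK_1}).
\]
Now $\operatorname{Var}(\one^Tz^0)\le4m\epsilon^2$ and $\|z^0-\one_{\cK_1}\|=O_P(\sqrt{\epsilon m})$. So the three terms have norms $O_P(\epsilon^2\sqrt m)$, $O_P(\epsilon)$ and $O_P(\epsilon^{3/2}\sqrt m)$. All are $o_P(\epsilon\sqrt m)$. By Lemma~\ref{lem:mono}, $d=z^\star-z^0$ also has norm $o_P(\epsilon\sqrt m)$.

Let $y^\star=b-Wz^\star$, so that $z^\star=[y^\star]_+$. Then $y^\star=y^0-\sigma\one+w$, where
\[
\sigma=\theta\one^Td,\qquad w=b-b^0+\theta(I-X)d,\qquad\|w\|=o_P(\epsilon\sqrt m).
\]
W.h.p.\ at least $m/2$ entries of $y^0$ exceed $1/2$. Looking at those entries, we get
\[
\sqrt{m/2}\,\min\{|\sigma|,\tfrac12\}\le\big\|[y^0-\sigma\one]_+-[y^0]_+\big\|\le\|w\|+\|d\|.
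\]
Hence $\sigma=o_P(\epsilon)$ and $\|y^\star-y^0\|=o_P(\epsilon\sqrt m)$.

Let $S_0=\cK_1\cup\{k\in\cK_2:\gamma_k<0\}\cup\cK_3$, and fix $\delta>0$. Each $k\in S\triangle S_0$ satisfies at least one of the following:
\begin{itemize}
\item $|y_k^\star-y_k^0|\ge\delta\epsilon$. There are $o_P(m)$ such indices, by the bound just proved.
\item $k\notin\cK_2$ and $\gamma_k\ge\epsilon^{-1/2}-\delta$. There are $o_P(m)$ such indices, by Chebyshev's inequality.
\item $k\in\cK_2$ and $|\gamma_k|\le\delta$. There are at most $(2\delta+o_P(1))m$ such indices, by the normal limit.
\end{itemize}
Since $\delta$ is arbitrary, $|S\triangle S_0|=o_P(m)$.

\emph{Step 3: Instability.} Put $\varrho_k=k$ on $\cK_1$, $\varrho_k=(k+m)/2$ on $\cK_2$, and $\varrho_k=k-m$ on $\cK_3$. For $k\in\cK_2$, the events $\{\gamma_k<0\}$ are independent, with probability tending to $1/2$. Step 2 and Kolmogorov's maximal inequality give
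\[
|S\cap\{1,\dots,k\}|=\varrho_k+o_P(m)\quad\text{uniformly in }k.
\]
In particular, $|S|=(3+o_P(1))m$. Let $f$ be the vector of Lemma~\ref{lem:unst} on the ordered set $S$, extended by zero. Put $\phi_k=2\pi\varrho_k/(3m)$, and let $\tilde f_k=(3m)^{-1/2}e^{i\phi_k}$ on $S_0$ and $\tilde f_k=0$ elsewhere. Then $\|f-\tilde f\|=o_P(1)$, so
\[
f^\dagger Xf=\tilde f^\dagger X\tilde f+o_P(\sqrt m).
\]

The vector $\tilde f$ depends only on the $\cK_2\times\cK_1$ block of $X$. Given that block, the other entries contribute a centered term with second moment at most $\|\tilde f\|^4\le16/9$. The block itself contributes
\begin{equation}\label{eq:block}
\frac1{3m}\sum_{k\in\cK_2}e^{-i\phi_k}\,1_{\{\gamma_k<0\}}\sum_{j\in\cK_1}X_{kj}e^{i\phi_j}.
\end{equation}
The terms of the sum over $k$ are independent and have second moment at most $m$. So \eqref{eq:block} has variance at most one.

To find its mean, we use exchangeability within a row, the central limit theorem and uniform integrability. For $k\in\cK_2$ and $j\in\cK_1$, they give
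\[
\mathbb E\big[1_{\{\gamma_k<0\}}X_{kj}\big]=m^{-1/2}\,\mathbb E\big[1_{\{\gamma_k<0\}}\gamma_k\big]=-\frac{1+o(1)}{\sqrt{2\pi m}}.
\]
Let $h=3\sqrt3/(2\pi)$. The average of $e^{i\phi_k}$ tends to $he^{i\pi/3}$ over $\cK_1$, and to $-h$ over $\cK_2$. Therefore
\[
f^\dagger Xf=\Big(\frac{2h^2e^{i\pi/3}}{3\sqrt{2\pi}}+o_P(1)\Big)\sqrt m.
\]

Write $W[S]=\theta J+N$ with $N=\theta(X[S]-I)$, and put $\ell_S=\theta|S|$. W.h.p.\ $\ell_S$ is of order $m^{1/4}$ and $\ell_S\|N\|$ is below an absolute constant. Moreover, in probability,
\[
\ell_S\,\im(f_S^\dagger Nf_S)\ \longrightarrow\ 8h^2\sqrt{\frac3{2\pi}}=3.78\ldots>\pi.
\]
Applying Lemma~\ref{lem:unst} along subsequences on which these statements hold almost surely, we find that $\rho(G(W[S]))>1$ w.h.p.

\emph{Step 4: The remaining players.} Return to all $K$ players. Choose deterministic numbers $0<w_-\le1\le w_+$ such that, with probability at least $1-1/K$, all off-diagonal entries of $W$ lie in $[w_-,w_+]$. For $k>4m$, choose $0<b_k<b_1w_-/w_+$.

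On this event, every NE $z$ satisfies $b_1\le(Az)_1\le w_+\one^Tz$. If $z_k>0$, then $b_k=(Az)_k\ge w_-\one^Tz\ge b_1w_-/w_+$. So $z_k=0$ for all $k>4m$ at every NE. W.h.p., the only NE of the full game is therefore $z^\star$ extended by zeros.

Any convergent trajectory must converge to this NE. Since $b$ is deterministic and the off-diagonal entries of $W$ have a joint density, Step 3, Lemma~\ref{lem:gen} and Fubini's theorem complete the proof.
\end{IEEEproof}

The budgets in this theorem can be nearly equal. Suppose that $\ell=8K^{1/4}$, that $4$ divides $K$, and that the private bandwidths are equal. Then Step 4 adds no players, and all budgets agree up to a factor $1+O(K^{-1/4})$. The theorem does not cover exactly equal budgets.

\section{Conclusion}
\label{sec:end}

We proved that alternating best responses in a $K$-player COG can converge globally under strong interference, with saturated best responses and without exact reciprocity. For interference matrices near a positive semidefinite matrix, a bound on the product of strength and non-reciprocity suffices, and its constant $\pi$ is optimal. In homogeneous Rayleigh-fading networks with load $o(K)$, the threshold for convergence under all budgets is of order $K^{1/4}$ for alternating moves, against $1$ for simultaneous moves. We have not determined the best constant in front of $K^{1/4}$, which our bounds place between $1.49$ and $8$. The threshold for exactly equal budgets and the extension to irregular schedules also remain open.

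\end{document}
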